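# Towards Qualification-Free Bilevel Optimization: The Aggregation Parameter Must Go Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation methods for bilevel optimization regularize a convex lower level with a multiple $\mu$ of the upper-level objective, and let $\mu$ decrease to zero. Their KKT guarantees assume a constraint qualification or bounded multipliers. We show that the need for such assumptions comes from the direction in which $\mu$ moves. On a jointly convex problem in two variables with a unique lower-level solution, Bilevel Alternating Gradient with Dual Correction (BAGDC) converges to a wrong point under its published schedule, even when started at the solution. A second example defeats every nonincreasing schedule. When $\mu$ is instead swept upward from a very small value, the same iteration makes the KKT residual and a complementarity term arbitrarily small, with no constraint qualification and no boundedness assumption. The rate after $K$ steps is $O(1/\log K)$, and a logarithmic rate is unavoidable. It improves to $O(K^{-2/(8p-7)})$ under lower-level growth of order $p$. Under uniform LICQ, our step sizes improve the exponent of BAGDC from $2/13$ to $2/5$.

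## 1 Introduction

Bilevel optimization (BLO) is a standard model for hyperparameter tuning, meta-learning and data reweighting. An upper-level (UL) objective $F$ is minimized over the solutions of a lower-level (LL) problem with objective $f$. When $f$ is strongly convex in the LL variable, gradient methods have a well-developed non-asymptotic theory [1, 2].

When $f$ is merely convex, its Hessian may be singular, and small hypergradients are in general out of reach [3]. A widely used remedy is aggregation [4], which replaces $f$ by $\mu F+(1-\mu)f$. Liu, Liu, Yao, Zeng and Zhang [5] combined aggregation with a dual variable in the single-loop method BAGDC. They bounded its KKT residual, assuming bounded iterates and the linear independence constraint qualification (LICQ). The later methods sl-BAMM [6] and Newton-based BAMM [7] have better rates, but their KKT bounds assume that the computed multipliers stay bounded. These hypotheses fail for natural LL objectives such as $(y-x)^4$.

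### 1.1 Motivations and Contributions

All these methods let $\mu$ decrease slowly, as is classical when there is no UL variable [8]. We examine this choice.

*In which direction should the aggregation parameter move, and can the right direction replace the constraint qualification?*

Our starting point is that the dual variable of BAGDC is, up to a scalar factor, the velocity of the aggregated LL solution with respect to $\mu$. Raising $\log\mu$ therefore lowers the UL value at a rate that dominates the part of the KKT residual that the UL step cannot see. Lowering $\mu$ does the opposite, and can carry the iterates uphill. Our contributions are as follows.

- We give a convex counter-example on which BAGDC converges to a non-stationary point. A second example shows that, for UL steps of order at most $\mu^3$, no nonincreasing schedule works, even an adaptive one.
- We keep the three updates of BAGDC and sweep $\mu$ upward. To our knowledge, this gives the first KKT guarantee for an aggregation method without a constraint qualification or bounded multipliers.
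- We prove a logarithmic rate in general, together with logarithmic lower bounds, and a polynomial rate under LL growth of any order.
- Under uniform LICQ or bounded multipliers we obtain the rate $K^{-2/5}$. No stable constant parameters do better.

The table compares aggregation methods after $K$ Hessian-vector products. Earlier rates omit logarithms and arbitrarily small losses in the exponent. Our bounds hold for the larger residual $R$ in (4), and our parameters depend on the target accuracy.

| Additional hypothesis | Earlier KKT bound | This paper |
|---|---|---|
| None | none | $O(1/\log K)$ |
| LL growth of order $p$ | none | $O(K^{-2/(8p-7)})$ |
| LICQ (here in uniform form) | $K^{-2/13}$ [5] | $O(K^{-2/5})$ |
| Bounded primal and dual iterates | $K^{-2/11}$ [6], $K^{-2/9}$ [7] | $O(K^{-2/5})$ |

The methods of [6, 7] approach the exponent $2/5$ when the exact aggregated multipliers are also assumed bounded; see Table 1 of [7].

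Outside the aggregation family, penalty methods reduce the plain KKT residual at a faster polynomial rate from a feasible start [9]. That guarantee omits complementarity, without which the residual can be small far from any stationary point (Section 2.2). Our complementarity term is a norm version of the condition of Andreani, Martínez and Svaiter [10], whose convergence result uses a Łojasiewicz inequality. Controlling a derivative in a parameter through monotonicity is the idea of Struwe's monotonicity trick [11]. The quantity we control also appears in the quasi-optimality rule for Tikhonov regularization [12].

## 2 Bilevel Alternating Gradient with Ascending Aggregation

We consider

$$
\min_{x,y}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\arg\min_{y'} f(x,y'), \tag{1}
$$

and write $\varphi(x)=\inf_{y\in S(x)}F(x,y)$. We use the smoothness and convexity conditions of [5].

**Assumption 2.1.** The gradients and Hessians of $F$ and $f$ are $L$-Lipschitz. For every $x$, $f(x,\cdot)$ is convex and $F(x,\cdot)$ is $\sigma$-strongly convex. The function $F$ is bounded below, normalized so that $F\ge0$, and $\varphi(x_0)\le\Delta<\infty$.

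Let $\psi_\mu=\mu F+(1-\mu)f$. The second aggregation parameter $\lambda$ of [5] amounts to rescaling $F$, so we set it to one. BAGDC is the iteration

$$
\begin{aligned}
y_{k+1}&=y_k-\beta_k\nabla_y\psi_{\mu_k}(x_k,y_k),\\
v_{k+1}&=v_k+\eta_k\big(\nabla_yF(x_k,y_{k+1})-\nabla^2_{yy}\psi_{\mu_k}(x_k,y_{k+1})v_k\big),\\
x_{k+1}&=x_k-\alpha_kd_k,\qquad d_k=\nabla_xF(x_k,y_{k+1})-\nabla^2_{xy}\psi_{\mu_k}(x_k,y_k)v_{k+1}.
\end{aligned} \tag{2}
$$

It tracks the aggregated solution and multiplier

$$
y^*_\mu(x)=\arg\min_y\psi_\mu(x,y),\qquad v^*_\mu(x)=[\nabla^2_{yy}\psi_\mu]^{-1}\nabla_yF\,\big|_{(x,y^*_\mu(x))}.
$$

We write $\varphi_\mu(x)=F(x,y^*_\mu(x))$ and $\nu=\mu/(1-\mu)$. The Lagrangian is $\mathcal L=F-v^\top\nabla_yf$, and $\mathrm{KKT}(x,y,v)=\|\nabla\mathcal L(x,y,v)\|^2$. All proofs are in the Supplemental Material.

### 2.1 The Issue with Decreasing Aggregation and Two Counter-Examples

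**Example 1.** For $x,y\in\mathbb R$, let

$$
F(x,y)=\tfrac12x^2+\tfrac12(y-2)^2,\qquad f(x,y)=g(y-x),\qquad g''(s)=s^2\sin^2(1/s),
$$

with $g(0)=g'(0)=0$. The function $g$ is strictly convex, $g''$ is $3$-Lipschitz, and $0\le g''(s)\le\min\{s^2,1\}$. Integration by parts gives $g'(s)=s^3/6+O(s^4)$.

Thus Assumption 2.1 holds, both objectives are jointly convex, and $S(x)=\{x\}$ with fourth-order growth. The function $\varphi(x)=(x-1)^2+1$ is a quadratic, and the solution of (1) is $(1,1)$.

**Theorem 2.1.** *Apply (2) to Example 1 with $\beta_k=\beta\in(0,1]$, $\eta_k\in[0,1]$, $\frac12\ge\mu_k\downarrow0$ and*

$$
0<\alpha_k\le\mu_k/6,\qquad \alpha_k=O(\mu_k^3),\qquad \mu_k/\mu_{k+1}-1=o(\alpha_k).
$$

*If $0\le x_0\le y_0\le2$ and $v_0=0$, then*

$$
(x_k,y_k)\to(0,0),\qquad \varphi'(x_k)\to-2,\qquad \liminf_{k}\,\inf_v\mathrm{KKT}(x_k,y_k,v)\ge2 .
$$

The hypotheses include the schedule of [5], in which $\mu_k\propto(k+1)^{-q}$ with $0<q<1/11$ and $\alpha_k\propto\mu_k^{11}$. They also allow the start $(1,1)$. The limit solves $\nabla_xF=0$, $y\in S(x)$, which is the point one would find with no dual correction. This does not contradict [5], because LICQ fails at the limit.

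The mechanism is visible in the formula

$$
\varphi_\mu'(x)=x-\frac{g''}{g''+\nu}\,\big(2-y^*_\mu(x)\big).
$$

Each positive zero $z$ of $g''$ creates a thin barrier of positive slope, located where $y^*_\mu=2-g'(z)/\nu$. As $\mu$ decreases, the barriers slide to the left and push the iterate with them.

Abrupt decreases of $\mu$ might let the iterate slip through these barriers. The next example rules out that remedy in general.

**Example 2.** Keep the same $F$. For $i,j\ge0$, put

$$
t_i=\tfrac12-\tfrac1{i+20},\qquad I_j=[t_{2j},t_{2j+1}],\qquad a_j=(2/3)^j.
$$

Let $a$ equal $1$ to the left of $I_0$, $a_j$ on $I_j$, and $0$ on $[\frac12,\infty)$. Fill the gaps with rescaled copies of one smooth monotone step. The heights decay exponentially and the widths polynomially, so $a$ is nonincreasing and $C^\infty$. Set

$$
f(x,y)=\tfrac12a(x)(y-x)^2\qquad\text{for }|y-x|\le2 .
$$

To meet Assumption 2.1 globally, extend this as $a(x)\chi(y-x)+\zeta(y-x)$. Here $\chi\in C_c^\infty$ equals $s^2/2$ on $[-3,3]$. The function $\zeta$ is smooth and convex, vanishes on $[-2,2]$, and has $\zeta''=\|\chi''\|_\infty$ outside $[-3,3]$.

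**Theorem 2.2.** *There is $\bar\alpha>0$ with the following property. Apply (2) to Example 2 from the origin, with any parameters satisfying*

$$
\tfrac1{10}\ge\mu_0\ge\mu_1\ge\cdots>0,\qquad\beta_k,\eta_k\in[0,1],\qquad0\le\alpha_k\le\bar\alpha\min\{\beta_k,\eta_k\}\mu_k^3 .
$$

*Then $\mathrm{KKT}(x_k,y_k,v)\ge1/200$ for every $k$ and every $v$.*

The parameters may depend on the iterates or on the horizon. Since the bound holds for every $v$, recomputing the multiplier afterwards does not help.

### 2.2 The Multiplier as a Velocity and Ascending Aggregation

The following identity suggests reversing the schedule.

**Lemma 2.1.** *For $0<\mu<1$, we have $\varphi_\mu\le\varphi$ and*

$$
\partial_\mu y^*_\mu(x)=-\frac{v^*_\mu(x)}{1-\mu},\qquad \mu\,\partial_\mu\varphi_\mu(x)\le-\sigma\|\mu v_\mu^*(x)\|^2. \tag{3}
$$

On a sublevel set of $\varphi_\mu$, the KKT residual at $(x,y^*_\mu,v^*_\mu)$ is $O(\|\nabla\varphi_\mu\|^2+\|\mu v^*_\mu\|^2+\mu^2)$. Descent in $x$ controls the first term. Earlier analyses control the second by assumption. By (3), ascent in $\log\mu$ controls it with the same Lyapunov function.

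This argument also bounds the stronger residual

$$
R(x,y,v)=\mathrm{KKT}(x,y,v)+\|v\|^2\|\nabla_yf(x,y)\|^2 . \tag{4}
$$

The added term matters when multipliers are large. Take $F=\frac12(x-1)^2+\frac12\|y\|^2$ and $f=\frac12(y_1+xy_2)^2$. At $x=0$, $y=(t,0)$, $v=(0,-1/t)$, the KKT residual is $2t^2$, although $\varphi'(0)=-1$. The residual $R$ excludes such points for all interpolation-type LL problems, however degenerate the loss.

**Proposition 2.1.** *Let $f(x,y)=g(A(x)y-b(x))$, where $g,A,b$ are $C^2$, $g$ is convex with unique minimizer $0$, and $A(x)$ has full row rank. If $R(x^i,y^i,v^i)\to0$, then every limit point of $(x^i,y^i)$ is a KKT point of $\min\{F:A(x)y=b(x)\}$. This problem is equivalent to (1) and satisfies LICQ.*

We now state the method.

> **Algorithm 1: BAGDC with ascending aggregation**
>
> **Input:** $x_0,y_0,v_0$, accuracy $\epsilon\in(0,1]$, a small constant $\theta>0$, and $0<\underline\mu\le\bar\mu\le\theta\epsilon$.
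>
> Every step is (2) with $\beta_k=\eta_k=1/L$. Repeat the following two phases.
>
> 1. **Rest.** Set $\mu=\underline\mu$. Step with $\alpha_k=0$ until $\|\nabla_y\psi_\mu\|$ and $\|\nabla_yF-\nabla_{yy}^2\psi_\mu v\|$ are both at most $\underline\mu^6$ at the current point.
> 2. **Sweep.** While $\mu_k\le\bar\mu$, return $(x_k,y_k,v_k)$ if $R(x_k,y_k,v_k)\le\epsilon^2$, and otherwise step with
>
> $$\tau_k=\frac{\theta^3\mu_k^3}{1+\|v_k\|},\qquad\alpha_k=\tau_k\min\Big\{1,\frac{\epsilon}{\|d_k\|}\Big\},\qquad\mu_{k+1}=(1+\tau_k)\mu_k .$$

Two features of Algorithm 1 deserve comment.

- The aggregation parameter is always small. It approaches its largest permitted value from below.
- For small $\theta$, the step sizes lie in the range covered by Theorem 2.2. The algorithm escapes that theorem only because $\mu$ increases.

## 3 Theoretical Investigation

Assumption 2.1 holds throughout. In the upper bounds, $O(\cdot)$ hides the constants in the hypotheses and the initial point. We fix a sufficiently small $\theta$, depending only on $L,\sigma,\Delta$.

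### 3.1 General Results for a Merely Convex LL

Our Lyapunov function is $V_k=\varphi_{\mu_k}(x_k)\ge0$.

**Proposition 3.1.** *There is $c=c(L,\sigma,\Delta)>0$ such that the following holds as long as every rest starts with $\varphi_{\underline\mu}(x)\le\Delta$. Each rest takes $O(\underline\mu^{-1}\log(1/\underline\mu))$ steps, and each sweep step satisfies*

$$
V_k-V_{k+1}\ \ge\ c\,\tau_k\big(\epsilon^2+\mu_k^2\|v_k\|^2\big)\ \ge\ c\max\Big\{\epsilon^2\log\frac{\mu_{k+1}}{\mu_k},\ \frac{\theta^3\epsilon\mu_k^4}{2}\Big\}. \tag{5}
$$

A sweep over a long enough range therefore cannot end without returning a point.

**Theorem 3.1.** *Take $\bar\mu=\theta\epsilon$ and $\underline\mu=\bar\mu\exp(-(\Delta+1)/(c\epsilon^2))$. Algorithm 1 returns a point with $R\le\epsilon^2$ during its first sweep, after $\exp(O(\epsilon^{-2}))$ steps. Equivalently, a budget of $K$ steps gives $R=O(1/\log K)$.*

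The logarithm is needed even for quadratic problems.

**Proposition 3.2.** *For each integer $J\ge4$, there is a quadratic instance with $L=\sigma=\Delta=1$ and $x_0=0$ such that:*

1. *$\mathrm{KKT}(x,y^*_\mu(x),v^*_\mu(x))\ge1/(70J)$ for all $x$ and all $\mu\in[4^{-J},\frac12]$.*
2. *$R(x,y,v)\ge10^{-4}J^{-2}$ whenever $\|v\|\le2^J$. This covers the first $2^J$ iterates of (2) from the origin, for all $\mu_k,\beta_k,\eta_k\in[0,1]$ and all $\alpha_k$.*

By part 1, reaching $\mathrm{KKT}\le\epsilon^2$ on the aggregation path can require $\mu=\exp(-\Omega(\epsilon^{-2}))$, which matches Theorem 3.1. By part 2, no schedule gives $R=o(1/\log^2K)$ uniformly. The same holds for any method whose multipliers are polynomially bounded in $K$.

A growth condition makes it cheap to return to $\underline\mu$ during a rest. Many short sweeps then give a polynomial rate.

**Theorem 3.2.** *Suppose that $S(x)\neq\emptyset$ for all $x$, and that for some $\kappa>0$ and $p\ge2$,*

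$$
f(x,y)-\min f(x,\cdot)\ge\kappa\operatorname{dist}(y,S(x))^p\quad\text{whenever }\operatorname{dist}(y,S(x))\le1 .
$$

*Take $\bar\mu=c_1\epsilon^{2(p-1)}$ with $c_1>0$ small, and $\underline\mu=\bar\mu/e$. After $O(\epsilon^{-(8p-7)})$ steps, Algorithm 1 returns a point with*

$$
R\le\epsilon^2,\qquad\operatorname{dist}(y,S(x))=O(\epsilon^2),\qquad|F(x,y)-\varphi(x)|=O(\epsilon^2).
$$

Example 1 satisfies the hypothesis with $p=4$, and there $R\ge\frac12(x+y-2)^2$. Algorithm 1 therefore returns a point within $O(\epsilon)$ of the true solution $(1,1)$ in polynomially many steps.

### 3.2 Special Discussion for the Qualified Case

Under a constraint qualification, the term $\mu\|v\|$ causes no difficulty and the ascent can be switched off. The step sizes of Algorithm 1 then improve the known exponent.

**Theorem 3.3.** *Let $\gamma>0$. Run Algorithm 1 with $\mu$ held at $c_2\epsilon$, where $c_2=c_2(L,\sigma,\Delta,\gamma)>0$ is small. Suppose that one of the following holds.*

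- *(Uniform LICQ.) $\|(\nabla^2_{xy}f\,v,\nabla^2_{yy}f\,v)\|\ge\gamma\|v\|$ for all $v$, at all points where $F\le\Delta+1$ and $\|\nabla_yf\|\le\gamma$.*
- *(Bounded multipliers.) $\|v_k\|\le1/\gamma$ during the sweep.*

*Then the algorithm stops after $O(\epsilon^{-5})$ steps. Equivalently, $R=O(K^{-2/5})$.*

**Proposition 3.3.** *Fix constants $\alpha>0$, $\beta,\eta\in(0,1]$ and $\mu\in(0,\frac14]$, which may depend on $K$. Consider quadratic instances with $L=2$, $\sigma=\Delta=1$ and uniform LICQ constant $\gamma=1$.*

- *If $\alpha>114\mu^3$, then (2) is linearly unstable on one such instance.*
- *Otherwise, $\min_{k\le K}\mathrm{KKT}(x_k,y_k,v_k)=\Omega(K^{-2/5})$ on one such instance.*

## 4 Conclusion

Decreasing the aggregation parameter can cancel the dual correction, even on a convex problem with a unique LL solution. Increasing it gives convergence under the basic smoothness and convexity assumptions, and a polynomial rate under LL growth. We have not shown that the exponent in Theorem 3.2 is optimal. For schedules that leave the aggregation path, a gap remains between the rates $1/\log K$ and $1/\log^2K$.

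## Supplemental Material

We write $y_k^*=y^*_{\mu_k}(x_k)$, $v_k^*=v^*_{\mu_k}(x_k)$ and $\nu_k=\mu_k/(1-\mu_k)$. In Sections A and B, we also use $s_k=y_k-x_k$ and $w_k=-v_k$.

### A. Proof of Theorem 2.1

The UL update reads

$$
x_{k+1}=x_k-\alpha_k\big(x_k-(1-\mu_k)g''(s_k)w_{k+1}\big). \tag{6}
$$

The number $s_k^*=y_k^*-x_k$ is characterized by

$$
g'(s_k^*)/\nu_k=2-y_k^*=2-x_k-s_k^* . \tag{7}
$$

**Step 1: invariance.** We show by induction that $0\le x_k\le y_k\le2$ and $0\le w_{k+1}\le2/\mu_k$.

We have $y_k^*\in[x_k,2]$ and $\nabla^2_{yy}\psi_{\mu_k}\in[\mu_k,1]$. Hence $y_{k+1}$ lies between $y_k$ and $y_k^*$, and

$$
|y_{k+1}-y_k^*|\le(1-\beta\mu_k)|y_k-y_k^*|.
$$

The number $w_{k+1}$ is a convex combination of $w_k$ and $(2-y_{k+1})/\nabla^2_{yy}\psi_{\mu_k}$. Both lie in $[0,2/\mu_k]$, since $\mu_k$ is nonincreasing.

On $[0,2]$ we have $g''(s)\le s$ and $g'(s)\le2s/3$. Together with $\alpha_k\le\mu_k/6$, this gives

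$$
0\le x_{k+1}\le(1-\alpha_k)x_k+s_k/3\le y_k-g'(s_k)\le y_{k+1}.
$$

This closes the induction. It also shows that $x_k<2$, and hence $s_k^*>0$, for $k\ge1$. By (7), $s_k^*\to0$.

**Step 2: the tracking error is $o(\mu_k)$.** Put $\delta_k=\nu_k/\nu_{k+1}-1=o(\alpha_k)$. Since $\nu_k\to0$, we have $\sum\delta_k=\infty$, and therefore $\sum\mu_k=\infty$.

Differentiating (7) gives $\partial_xy^*\in[0,1]$ and $\nu\,\partial_\nu y^*\in[0,2]$. So both $|y^*_{k+1}-y^*_k|$ and $|s^*_{k+1}-s^*_k|$ are at most

$$
b_k:=|x_{k+1}-x_k|+2\delta_k=O\big(\mu_k^3+\mu_k^2g''(s_k)\big).
$$

Let $E_k=|y_k-y_k^*|/\mu_k$. For large $k$,

$$
E_{k+1}\le(1-\beta\mu_k/2)E_k+2\mu_k\,(b_k/\mu_k^2).
$$

Thus $\limsup E_k\le(4/\beta)\limsup b_k/\mu_k^2<\infty$. It follows that $s_k\to0$, so $g''(s_k)\to0$ and $b_k=o(\mu_k^2)$. The same inequality now gives $E_k\to0$.

**Step 3: a barrier is crossed only near $x=0$.** Let $z_j=1/(j\pi)$, so that $g''(z_j)=0$. For large $j$, let $k_j\ge1$ be the first index with $s^*_{k_j+1}<z_j$. Then $k_j$ is nondecreasing and tends to infinity, and $s_k^*\ge z_j$ for $1\le k\le k_j$.

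At $k=k_j$, Step 2 gives $|s_k-z_j|\le\mu_kE_k+b_k=o(\mu_k)$. Hence

$$
g''(s_k)w_{k+1}\le 6|s_k-z_j|/\mu_k=o(1).
$$

At the same index $s^*_{k+1}<s^*_k$, so (7) yields

$$
2-x_{k+1}<g'(s_k^*)/\nu_{k+1}+s_k^*\le2-x_k+2\delta_k .
$$

By (6), $x_k<2\delta_k/\alpha_k+g''(s_k)w_{k+1}=o(1)$. Thus $x_{k_j}\to0$, and consequently $y^*_{k_j+1}\to0$.

**Step 4: between crossings.** For $k_j<k\le k_{j+1}$, we have $s_k^*\ge z_{j+1}$ and $\nu_k\le\nu_{k_j+1}$. Using (7) twice,

$$
2-y_k^*\ \ge\ \frac{g'(z_{j+1})}{\nu_{k_j+1}}\ \ge\ \frac{g'(z_{j+1})}{g'(z_j)}\,\big(2-y^*_{k_j+1}\big).
$$

The right side tends to $2$ because $g'(s)\sim s^3/6$. Hence $y_k^*\to0$ and $(x_k,y_k)\to(0,0)$.

Finally, $\nabla_x\mathcal L+\nabla_y\mathcal L=x+y-2$ for every $v$. Therefore $\mathrm{KKT}\ge\frac12(x+y-2)^2$, which proves the last claim. ∎

### B. Proof of Theorem 2.2

We prove two statements by induction on $k$.

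(a) $0\le x_k\le y_k\le1.4$ and $0\le w_k\le2/\mu_k$.

(b) For every $j$, if $\nu_k\ge a_j$ then $x_k\le t_{2j+1}$.

Both hold at $k=0$. Assume that they hold up to $k$. Let $j(k)$ be the least $j$ with $a_j\le\nu_k$. Since $\nu_k\le1/9$, we have $j(k)\ge1$ and $\nu_k<\frac32a_{j(k)}$. By (b), $x_k<\frac12$ and

$$
\rho_k:=\frac{a(x_k)}{a(x_k)+\nu_k}\ge\frac25 .
$$

Put $u_k=2-y_k$, $H_k=(1-\mu_k)a(x_k)+\mu_k\in[\mu_k,1]$ and $\omega_k=\min\{\beta_k,\eta_k\}\mu_k$. The iteration reads

$$
\begin{aligned}
u_{k+1}&=(1-\beta_kH_k)u_k+\beta_kH_k\,\rho_k(2-x_k),\\
w_{k+1}&=(1-\eta_kH_k)w_k+\eta_kH_k\,u_{k+1}/H_k,\\
x_{k+1}&=x_k-\alpha_k\big[x_k-(1-\mu_k)\big(a(x_k)-a'(x_k)s_k\big)w_{k+1}\big].
\end{aligned}
$$

**Proof of (a).** These formulas give $u_{k+1}\in[0.6,2]$, $w_{k+1}\in[0,2/\mu_k]$ and $x_{k+1}\ge0$. For an absolute constant $C$, they also give

$$
|x_{k+1}-x_k|\le C\bar\alpha\,\omega_k\mu_k\le\tfrac32C\bar\alpha\,\omega_k\,a_{j(k)} . \tag{8}
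$$

Moreover, $y_{k+1}-x_k\ge\beta_k\mu_ku_k\ge0.6\,\omega_k$. For small $\bar\alpha$ this implies $y_{k+1}\ge x_{k+1}$, proving (a).

**Proof of (b).** The $a_j$ decay exponentially. We may therefore choose $\bar\alpha$ so that the right side of (8) is less than half of $t_{2j(k)+2}-t_{2j(k)+1}$, and hence less than $|I_{j(k)}|/2$.

Suppose that $\nu_{k+1}\ge a_j$ but $x_{k+1}>t_{2j+1}$. By monotonicity of $\mu$, we have $\nu_i\ge a_j$ and $x_i\le t_{2j+1}$ for all $i\le k$. Let $l\le k$ be the last index with $x_l<t_{2j}$.

If $j(l)<j$, then (b) and (8) give $x_{l+1}<t_{2j(l)+2}\le t_{2j}$, which is impossible. Thus $j(i)=j$ for $l\le i\le k$. The points $x_{l+1},\dots,x_k$ lie in $I_j$, and the steps taken from them cover at least half of $I_j$. By (8),

$$
T:=\sum_{i=l+1}^k\omega_i\ge\frac{|I_j|}{3C\bar\alpha\,a_j}.
$$

This tends to infinity as $\bar\alpha\to0$, uniformly in $j$.

For $l<i\le k$, we have $\rho_i\le\frac12$ and $x_i\ge0.45$. At each of these steps:

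- $u_i\le2$ is averaged, with weight at least $\omega_i$, with a number at most $0.775$;
- $a_jw_i\le3$ is averaged, with weight at least $\omega_i$, with $\rho_iu_{i+1}/(1-\mu_i)\le u_{i+1}/1.8$.

Split these steps into two consecutive blocks, each of total weight at least $T/2-1$. For small $\bar\alpha$, we have $u_i\le0.79$ from the end of the first block onward. At the end of the second,

$$
a_jw_{k+1}\le0.79/1.8+0.01<0.45\le x_k .
$$

Since $a'(x_k)=0$, this forces $x_{k+1}\le x_k$, a contradiction. The induction is complete.

**The residual.** At $(x_k,y_k)$, if $v\ge0$, then $\nabla_y\mathcal L=y_k-2-a(x_k)v\le-0.6$. If $v<0$, then

$$
\nabla_x\mathcal L+\nabla_y\mathcal L=x_k+y_k-2-a'(x_k)s_kv\le-0.1 .
$$

In both cases $\mathrm{KKT}\ge1/200$. ∎

### C. Proofs of Lemma 2.1 and Proposition 2.1

**Lemma 2.1.** For $\bar y\in S(x)$, we have $\psi_\mu(x,y^*_\mu)\le\psi_\mu(x,\bar y)$ and $f(x,y^*_\mu)\ge f(x,\bar y)$. Hence $\varphi_\mu\le\varphi$.

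At $y_\mu^*$, we have $\nabla_yf=-\nu\nabla_yF$, so $\partial_\mu\nabla_y\psi_\mu=\nabla_yF/(1-\mu)$. The implicit function theorem gives the first identity in (3), and also $\nabla\varphi_\mu=\nabla_xF-\nabla^2_{xy}\psi_\mu v_\mu^*$. Finally,

$$
\partial_\mu\varphi_\mu=-\frac{v_\mu^{*\top}\nabla^2_{yy}\psi_\mu\,v_\mu^*}{1-\mu}\le-\sigma\mu\|v_\mu^*\|^2 .\qquad∎
$$

**Proposition 2.1.** Pass to a convergent subsequence and put $\ell(x,y)=A(x)y-b(x)$. Since $\nabla_yf=A^\top\nabla g(\ell)$, full row rank gives $\|\nabla g(\ell)\|=O(\|\nabla_yf\|)$. Hence $\ell=0$ at the limit.

Let $\xi=\nabla^2g(\ell)Av$. Differentiating $v^\top\nabla_yf=(Av)^\top\nabla g(\ell)$ gives

$$
\nabla_{(x,y)}\mathcal L=\nabla F-D\ell^\top\xi+O(\|v\|\|\nabla_yf\|).
$$

Thus $\nabla F-D\ell^\top\xi\to0$. Its $y$-component is $\nabla_yF-A^\top\xi$, so $\xi$ is bounded. Any limit point of $\xi$ is the required multiplier. ∎

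### D. Proof of Proposition 3.1

Here $C$ denotes constants that depend only on $L,\sigma,\Delta$, and not on $\theta$. Let

$$
\Omega=\{(x,\mu):0<\mu\le\tfrac12,\ \varphi_\mu(x)\le\Delta\},\qquad M=1+\|v^*_\mu(x)\|.
$$

Since $F\ge0$ is $L$-smooth, $\|\nabla F\|^2\le2LF$. On $\Omega$ we therefore have

$$
\|\nabla F(x,y^*_\mu)\|\le C,\qquad\|\nabla_yf(x,y^*_\mu)\|\le C\mu,\qquad M\le C/\mu . \tag{9}
$$

**Step 1: sensitivity.** Let $(x,\mu)\in\Omega$, $\mu\le\mu'\le\frac12$ and $h=\|x'-x\|+\mu'-\mu$. We claim that

$$
\begin{gathered}
\|y^*_{\mu'}(x')-y^*_\mu(x)\|\le Ch/\mu,\\
\|v^*_{\mu'}(x')-v^*_\mu(x)\|+\|\nabla\varphi_{\mu'}(x')-\nabla\varphi_\mu(x)\|\le CMh/\mu^2.
\end{gathered} \tag{10}
$$

By (9), $\|\nabla_y\psi_{\mu'}(x',y^*_\mu(x))\|\le Ch$, and strong convexity gives the first bound. Consequently, $\nabla F$ and $\nabla^2\psi$ differ by at most $Ch/\mu$ between the two aggregated solutions.

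Write $H=\nabla^2_{yy}\psi$ and $B=\nabla^2_{xy}\psi$, and mark values at the second solution by primes. The second bound follows from $H'\succeq\sigma\mu I$ and the identities

$$
\begin{aligned}
H'(v^{*\prime}-v^*)&=\nabla_yF'-\nabla_yF-(H'-H)v^*,\\
\nabla\varphi_{\mu'}(x')-\nabla\varphi_\mu(x)&=\nabla_xF'-\nabla_xF-B'(v^{*\prime}-v^*)-(B'-B)v^* .
\end{aligned}
$$

**Step 2: contraction.** Put $q_k=1-\sigma\mu_k/L$ and $M_k=1+\|v_k^*\|$. For every $y$,

$$
\|\nabla_yF(x_k,y)-\nabla^2_{yy}\psi_{\mu_k}(x_k,y)v_k^*\|\le LM_k\|y-y_k^*\|. \tag{11}
$$

Since $\sigma\mu_kI\preceq\nabla^2_{yy}\psi_{\mu_k}\preceq LI$, each step satisfies

$$
\|y_{k+1}-y_k^*\|\le q_k\|y_k-y_k^*\|,\qquad
\|v_{k+1}-v_k^*\|\le q_k\|v_k-v_k^*\|+M_k\|y_{k+1}-y_k^*\|. \tag{12}
$$

Call the state *tracked* if

$$
M_k\|y_k-y_k^*\|\le\theta^2\epsilon\mu_k\qquad\text{and}\qquad\|v_k-v_k^*\|\le\theta\epsilon .
$$

**Step 3: a rest ends in a tracked state.** Write $\mu=\underline\mu$. The stopping test, strong convexity and (11) give

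$$
\|y-y^*\|\le\mu^5/\sigma,\qquad \|v-v^*\|\le\frac{\mu^6+LM\|y-y^*\|}{\sigma\mu}.
$$

By (9), $M\|y-y^*\|\le C\mu^4$ and $\|v-v^*\|\le C\mu^3$. Since $\mu\le\theta\epsilon$, the state is tracked for small $\theta$.

**Step 4: a sweep step preserves tracking.** Suppose that the state is tracked, $(x_k,\mu_k)\in\Omega$ and $\mu:=\mu_k\le\theta\epsilon$. Then $1+\|v_k\|\ge M_k/2$, so the step has

$$
h\le2\tau_k\epsilon\le4\theta^3\epsilon\mu^3/M_k.
$$

By (10), $y^*$ moves by at most $C\theta^3\epsilon\mu^2/M_k$, and $v^*$ by at most $C\theta^3\epsilon\mu$. Together with (12), this gives

$$
\begin{aligned}
M_{k+1}\|y_{k+1}-y^*_{k+1}\|&\le(1+C\theta^3\mu)(q_k+C\theta\mu)\,\theta^2\epsilon\mu,\\
\|v_{k+1}-v^*_{k+1}\|&\le(q_k+C\theta\mu)\,\theta\epsilon .
\end{aligned}
$$

For small $\theta$, both prefactors are at most one. Since $\mu_{k+1}\ge\mu$, the new state is tracked.

**Step 5: the residual.** Tracking and (12) give

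$$
\|d_k-\nabla\varphi_\mu(x_k)\|\le C\theta\epsilon.
$$

At $(x_k,y_k,v_k)$, the vector $\nabla_xF-\nabla^2_{xy}\psi_\mu v_k$ is also within $C\theta\epsilon$ of $\nabla\varphi_\mu(x_k)$. Likewise, $\|\nabla_yF-\nabla^2_{yy}\psi_\mu v_k\|\le C\theta\epsilon$.

Replacing $\psi_\mu$ by $f$ changes each of these vectors by at most $2L\mu\|v_k\|$. By (9) and tracking, $\|\nabla_yf(x_k,y_k)\|\le C\mu$. Using $\mu\le\theta\epsilon$, we obtain

$$
\sqrt{R(x_k,y_k,v_k)}\le\|d_k\|+C\mu\|v_k\|+C\theta\epsilon . \tag{13}
$$

**Step 6: descent.** By (10) and Step 5, $\nabla\varphi_\mu$ stays within $C\theta\epsilon$ of $d_k$ on the segment $[x_k,x_{k+1}]$. Thus

$$
\varphi_\mu(x_k)-\varphi_\mu(x_{k+1})\ge\alpha_k\|d_k\|\big(\|d_k\|-C\theta\epsilon\big). \tag{14}
$$

For $\mu'\in[\mu,\mu_{k+1}]$, (10) gives $\|v^*_{\mu'}(x_{k+1})-v_k\|\le2\theta\epsilon$. Hence $\|v^*_{\mu'}(x_{k+1})\|^2\ge\frac12\|v_k\|^2-4\theta^2\epsilon^2$.

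Integrate the bound on $\partial_\mu\varphi_\mu$ from (3) over this interval, and add (14). Since $\alpha_k\|d_k\|=\tau_k\min\{\|d_k\|,\epsilon\}$, we get

$$
V_k-V_{k+1}\ge\tau_k\Big(\min\{\|d_k\|,\epsilon\}^2+\frac\sigma2\mu^2\|v_k\|^2-C\theta\epsilon^2\Big).
$$

A step is taken only when $R>\epsilon^2$. In that case, for small $\theta$, (13) implies $\|d_k\|\ge\epsilon/4$ or $\mu\|v_k\|\ge\epsilon/(4C)$. The first two terms in the bracket then sum to at least $2c(\epsilon^2+\mu^2\|v_k\|^2)$, with $c$ independent of $\theta$. Taking $C\theta\le c$ proves the first inequality in (5).

The second inequality follows from $\tau_k\ge\log(1+\tau_k)$ and

$$
\epsilon^2+\mu^2\|v_k\|^2\ge\tfrac12(\epsilon+\mu\|v_k\|)^2\ge\tfrac12\epsilon\mu(1+\|v_k\|).
$$

In particular $(x_{k+1},\mu_{k+1})\in\Omega$, so Steps 4–6 apply throughout the sweep.

**Step 7: the length of a rest.** The set $\{y:F(x,y)\le\Delta\}$ has diameter at most $2\sqrt{2\Delta/\sigma}$. A rest starts either from the input or from the tracked end of a sweep. Its initial errors are therefore $e_y=O(1)$ and $e_v=O(1/\underline\mu)$.

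By (12), after $t$ steps the errors are at most $q^te_y$ and $q^t(e_v+tMe_y)$, where $q=1-\sigma\underline\mu/L$. By (11), both stopping quantities are at most $L\|v-v^*\|+LM\|y-y^*\|$. The test is therefore met after $O(\underline\mu^{-1}\log(1/\underline\mu))$ steps. ∎

### E. Proofs of Theorems 3.1–3.3

In each case the first rest starts in $\Omega$, since $\varphi_{\underline\mu}(x_0)\le\varphi(x_0)\le\Delta$.

**Theorem 3.1.** If the first sweep ended without returning, (5) would decrease $V$ by at least $c\epsilon^2\log(\bar\mu/\underline\mu)=\Delta+1$. This contradicts $0\le V\le\Delta$.

The other bound in (5) limits the sweep to $O(\epsilon^{-1}\underline\mu^{-4})=\exp(O(\epsilon^{-2}))$ steps. The rest obeys the same bound. ∎

**Theorem 3.2.** Let $(x,\mu)\in\Omega$ and $D=\operatorname{dist}(y^*_\mu(x),S(x))$. Convexity and (9) give

$$
f(x,y_\mu^*)-\min f(x,\cdot)\le C\mu D.
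$$

If $D>1$, convexity along the segment to the nearest point of $S(x)$ makes the left side at least $\kappa D$. This is impossible when $C\mu<\kappa$. Hence $D\le(C\mu/\kappa)^{1/(p-1)}$. Evaluating $F$ at that nearest point gives

$$
0\le\varphi(x)-\varphi_\mu(x)\le CD+\tfrac L2D^2=O(\mu^{1/(p-1)}). \tag{15}
$$

A completed sweep decreases $V$ by at least $c\epsilon^2$ and ends with $\mu\le2\bar\mu$. Since $\varphi_{\underline\mu}\le\varphi$, (15) shows that resetting $\mu$ increases $V$ by at most $c\epsilon^2/2$ when $c_1$ is small.

By induction, every rest starts in $\Omega$, and there are $O(\epsilon^{-2})$ sweeps. Each reset undoes at most half of the preceding decrease, so the decreases in all sweeps sum to at most $2\Delta$. By (5), the number of sweep steps is

$$
O(\epsilon^{-1}\underline\mu^{-4})=O(\epsilon^{-(8p-7)}).
$$

The rests take $O(\epsilon^{-2}\underline\mu^{-1}\log(1/\underline\mu))$ steps in total, which is of lower order. The last two conclusions follow from the bound on $D$, from (15) and from tracking. ∎

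**Theorem 3.3.** Tracking, (13) and (14) remain valid when $\mu_{k+1}=\mu_k$. Either hypothesis implies

$$
1+\|v_k\|\le C_\gamma(1+\|d_k\|),
$$

where $C_\gamma$ depends only on $L,\sigma,\Delta,\gamma$. This is immediate for bounded multipliers. Under LICQ, a tracked point in $\Omega$ has $F\le\Delta+1$ and $\|\nabla_yf\|\le C\mu\le\gamma$. Then (9) and (13) give

$$
\gamma\|v_k\|\le\|\nabla F\|+\sqrt R\le C+\|d_k\|.
$$

For small $c_2$, (13) now shows that $R>\epsilon^2$ forces $\|d_k\|\ge\epsilon/4$. By (14),

$$
V_k-V_{k+1}\ge\frac{\tau_k\epsilon\|d_k\|}{8}\ge\frac{\theta^3\mu^3\epsilon}{8C_\gamma}\cdot\frac{\|d_k\|}{1+\|d_k\|}\ge\frac{\theta^3c_2^3}{40C_\gamma}\,\epsilon^5 .
$$

So the iterates stay in $\Omega$, and the algorithm stops after $O(\epsilon^{-5})$ steps. ∎

### F. Proofs of the Lower Bounds

**Proposition 3.2.** Let $y\in\mathbb R^J$, $h_j=4^{-j}$ and $u=J^{-1/2}(1,\dots,1)$. Set

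$$
F=\tfrac12x^2+\tfrac12\|y-u\|^2,\qquad f=\tfrac12\sum_{j=1}^Jh_jy_j^2 .
$$

*Part 1.* On the aggregation path,

$$
y_j^*=\frac{\nu u_j}{\nu+h_j},\qquad v_j^*=-\frac{h_ju_j}{(1-\mu)(\nu+h_j)^2},\qquad
\partial_{y_j}\mathcal L=-(1-h_j)\frac{\nu h_j}{(\nu+h_j)^2}\,u_j .
$$

Choose $j$ with $h_j\le\nu\le4h_j$. Then $|\partial_{y_j}\mathcal L|\ge\frac34\cdot\frac4{25}J^{-1/2}$, and its square exceeds $1/(70J)$.

*Part 2.* Put $r=1/(100J)$ and $W=\max\{1,\|v\|\}\le2^J$, and suppose that $R\le r^2$. Then $h_j|y_j|\le r/W$ and $|y_j-u_j-h_jv_j|\le r$. Hence, for every $j$,

$$
J^{-1/2}\le\frac r{h_jW}+h_jW+r .
$$

We have $h_1W\ge\frac14$ and $h_JW\le2^{-J}\le2\sqrt r$. So some $j$ satisfies $h_jW\in[\frac12\sqrt r,2\sqrt r]$. For this $j$, the right side is at most $3.5\sqrt r<J^{-1/2}$, a contradiction.

Finally, the iterates of (2) from the origin have $j$th LL coordinate in $[0,u_j]$. Thus $\|v_{k+1}\|\le\|v_k\|+1$, and so $\|v_k\|\le k$. ∎

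**Proposition 3.3.** First take $F=\frac12y^2$ and $f=xy+\frac\mu2y^2$. Put

$$
H=\mu(2-\mu),\qquad P=1-\beta H,\qquad Q=1-\eta H,\qquad \xi=\alpha\beta\eta(1-\mu)^2 .
$$

Iteration (2) is linear, with characteristic polynomial $(z-1)(z-P)(z-Q)+\xi z^2$. By Vieta's formulas, its roots satisfy

$$
\prod_{i<j}(1-z_iz_j)=(1-P)(1-Q)(1-PQ)-PQ\xi .
$$

If all roots lie in the closed unit disc, this product is nonnegative. That requires $\alpha(1-\mu)^2PQ\le(\beta+\eta)H^3$. Since $H\le2\mu$, $P,Q\ge\frac12$ and $1-\mu\ge\frac34$, it follows that $\alpha\le114\mu^3$.

Now suppose that $\alpha\le114\mu^3$. Take

$$
q=\min\Big\{1,\frac1{2\alpha K}\Big\},\qquad F=\tfrac q2x^2+\tfrac12(y-1)^2,\qquad f=\tfrac12y^2,
$$

and start at $x_0=q^{-1/2}$, $y_0=\mu$. Then $\varphi(x_0)=1$ and $y_k=\mu$. For $k\le K$, we have $x_k=(1-\alpha q)^kx_0\ge x_0/2$. Therefore

$$
\mathrm{KKT}(x_k,y_k,v_k)\ge\mu^2+\frac q4\ge\mu^2+\frac14\min\Big\{1,\frac1{228\mu^3K}\Big\}=\Omega(K^{-2/5}).\qquad∎
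$$
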